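# Tight Lower Bounds for Deterministic One-Pass Primal-Dual Algorithms for Prize Collecting Steiner Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prize collecting Steiner forest problem, a forest pays for its edges and also pays a penalty for each given pair of vertices that it fails to connect. Gutner's local ratio algorithm approximates this problem within a factor of 3, as do the primal-dual algorithms of Hajiaghayi and Jain and of Sharma, Swamy, and Williamson. All three are *one-pass* algorithms. They deterministically raise edge prices across vertex partitions, never lower a price, learn the weight of an edge only when its price reaches it, and output only such edges.

We prove that no one-pass algorithm has an approximation ratio below 3. This holds even if it knows all the penalties, chooses arbitrary growth rates adaptively, and prunes optimally with unlimited computation.

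We also consider deterministic local ratio algorithms that see neither weights nor penalties, subtract only instances with positive optimum, and return a solution of zero residual cost. For this class, Gutner's ratio of $3-\frac4n$ on $n$ active vertices is optimal up to an additive $2^{-\Omega(n)}$ for the generalized problem, where subsets replace pairs. For prize collecting Steiner tree with a root and $n-1$ active vertices, the best ratio in both classes is exactly $2-\frac2n$.

**Keywords:** Lower bounds, prize collecting Steiner forest, local ratio, primal-dual.

## 1 Introduction

Several different primal-dual and local ratio algorithms for prize collecting Steiner forest have a guarantee that tends to 3. We show that no change in their growth rates, their treatment of penalties, or their pruning can improve this constant.

An instance $(G,T,w,p)$ of the prize collecting generalized Steiner forest (PCGSF) problem has a graph $G=(V,E)$ with positive edge weights $w$, and a family $T$ of vertex subsets of size at least 2 with positive penalties $p$. The cost of a forest $F$ is $w(F)$ plus the penalties of the subsets that do not lie in a single component of $F$. We write $\mathrm{OPT}(w,p)$ for the minimum cost, and use the same notation when some values are zero. A vertex is *active* if it lies in a member of $T$. In the prize collecting Steiner forest (PCSF) problem all subsets are pairs. In the prize collecting Steiner tree (PCST) problem these pairs share a root.

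**Previous Results.** Goemans and Williamson [5] gave a primal-dual $(2-\frac1{n-1})$-approximation for PCST. Hajiaghayi and Jain [8] obtained $3-\frac2n$ for PCSF, and Sharma, Swamy, and Williamson [13] obtained 3 for submodular penalties. Both of these papers also reach about 2.54 by LP rounding. Gutner [7] gave a local ratio $(3-\frac4n)$-approximation for PCGSF. He showed that the analysis of his particular weight function is tight, and asked whether a combinatorial algorithm can beat 3.

Ahmadi et al. [1,2] answered this question with a 2-approximation. They run a primal-dual 3-approximation repeatedly, each time from zero and with modified penalties. This leaves open whether one well-designed run could beat 3. The strongest general obstacle known to us is due to Könemann et al. [10]. They proved that the natural LP has integrality gap at least $9/4$, which limits every analysis against that LP.

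Lower bounds for whole classes of such algorithms were proved by Borodin, Cashman, and Magen [3] in their *stack model*. Their bound of $4/3$ for Steiner tree was raised to $2-O(1/|V|)$ by Kwon, Edmonds, and Borodin [11]. A stack algorithm may inspect edges one at a time but must prune by reverse deletion. Our models restrict the inspection and allow any pruning. Paschmanns and Traub [12] recently showed that a class of moat-growing procedures for the bidirected cut relaxation of Steiner tree cannot certify a ratio below $12/7$.

**Our Results.** Theorem 1 states that every one-pass algorithm for PCSF has ratio at least 3. The class, described in the abstract and formalized in Definition 3, contains the combinatorial algorithms of [7,8,13], so the bound is tight. The theorem concerns the true approximation ratio, whatever the method of analysis. It follows that the repeated runs in [1,2] cannot be replaced by a single run from this class.

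Corollary 1 adds that the prices of a one-pass algorithm cannot certify a ratio below 3 even for an optimal forest. For these algorithms, the barrier of $9/4$ therefore rises to 3. We do not improve the bound on the integrality gap itself.

Theorem 2 treats the lower order term. For the oblivious local ratio algorithms of Definition 4, the best ratio for PCGSF on $n$ active vertices is $3-\frac4n$, up to an exponentially small error. Theorem 3 completes the picture with the exact ratio for PCST in both classes.

Our adversary fixes the input while the algorithm runs, as in [3]. It uses the classical comparison of a long path with a star. Long paths also give the tight examples in [7]. The trade-off it enforces is that of ski rental [9]. The main new ingredient is a staged construction that forces this trade-off on every choice of growth rates.

## 2 The Prize Collecting Steiner Forest Problem

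We start by defining the algorithms to which the lower bound applies.

**Definition 1.** *Let $X$ be a finite set with hidden positive weights $c$. A **pricing procedure** is a deterministic procedure that maintains prices $q\le c$, initially zero. An element $x$ is **tight** if $q(x)=c(x)$. In each step, the procedure names a function $\delta:X\to\mathbb R_{\ge0}$ that vanishes on the tight elements. The prices become $q+\lambda\delta$, for the largest $\lambda\in[0,1]$ with $q+\lambda\delta\le c$. The procedure is told $\lambda$ and the set of tight elements. For every $c$, it must stop after finitely many steps.*

**Definition 2.** *A function $\delta:E\to\mathbb R_{\ge0}$ is **admissible** if $\delta(e)=0$ whenever the ends of $e$ are joined by a path on which $\delta$ vanishes. Equivalently, its support is the set of edges that cross some partition of $V$.*

**Definition 3.** *A **one-pass algorithm** receives $G$, $T$ and $p$, and runs a pricing procedure on $E$ with hidden weights $w$, using admissible steps only. It is then shown $w$, and outputs any forest of tight edges. Its computation is unrestricted.*

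Every nonnegative combination of cuts is admissible. The combinatorial algorithms in [5,7,8,13] raise such combinations and output tight edges. They choose the cuts using only the penalties and the history of the run, so they are one-pass algorithms.

Admissibility costs a local ratio analysis nothing. If the ends of $e$ are joined by a path on which $\delta$ vanishes, then lowering $\delta(e)$ to zero does not change the optimum of the subtracted instance. Some such condition is also necessary, since otherwise an algorithm could make all edges tight, one by one, and output an optimal forest.

We now describe how an adversary answers a pricing procedure. It fixes $\eta>0$. It keeps a growing set $C\subseteq X$ of *committed* elements, initially empty, and a vector $z$, initially zero. A step $\delta$ is handled by two rules.

- *Short move.* If $\delta(x)>0$ for some $x\in C$, choose $\mu\in(0,1]$ with $\mu\max\delta\le\eta/|X|$. Add $\mu\delta$ to $q$, leave $z$ unchanged, declare this one element $x$ tight, and end the step.
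- *Free move.* Otherwise add $\mu\delta$ to both $q$ and $z$, letting $\mu$ run continuously from 0 to 1. The adversary may interrupt in order to enlarge $C$. If it does so at some $\mu<1$, the remainder $(1-\mu)\delta$ is handled by the same two rules.

The reported value $\lambda$ is the total multiple of $\delta$ that was added to $q$.

**Lemma 1.** *Suppose that $z$ stays bounded. Then the procedure stops, and the simulation is its true run on some positive weights $c$ with $z\le c\le z+2\eta$, where $z$ has its final value. All tight elements are committed. Increasing the weights of the non-tight elements does not change the run.*

*Proof.* Each short move declares a new element tight. There are thus at most $|X|$ short moves, and $z\le q\le z+\eta$ at all times.

Consider any finite or infinite initial part of the simulation, and let $q^*$ be its final or limiting price vector. Put $c(x)=q^*(x)$ if $x$ was declared tight, and $c(x)=q^*(x)+\eta$ otherwise. The price of a declared element increases strictly in the move that declares it, and never changes afterwards. Its weight is therefore positive and is reached exactly at the end of that move. No other element reaches its weight. An answer $\lambda<1$ occurs only when an element with $\delta(x)>0$ becomes tight.

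All answers are thus correct for $c$, and they remain correct if undeclared elements get larger weights. The procedure stops on $c$, so the simulation is finite. □

When $X=E$ and all steps are admissible, a free move vanishes on $C$, and hence on every edge inside a component of $(V,C)$. We will use this in the following form.

$$\text{Once the ends of } e \text{ are connected by } C,\text{ the value } z(e) \text{ never changes.}\tag{1}$$

**Lemma 2.** *Let the complete bipartite graph with sides $U$ and $H$, where $|U|=m\ge2$ and $|H|=m-1$, have nonnegative edge weights of total $(m-1)\sigma$. Then some star joining a vertex of $H$ to all of $U$ has weight at most $\sigma$, and some Hamiltonian path has weight at least $2(1-\frac1m)\sigma$.*

*Proof.* The $m-1$ stars partition the edges. A uniformly random Hamiltonian path uses $2(m-1)$ of the $m(m-1)$ edges, so by symmetry it contains each edge with probability $2/m$. □

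**The instance.** Fix an integer $L\ge20$. Let $m=L^2$, and let $k_i=2m^{2L-i}$ for $0\le i\le2L$. The graph $G$ is the complete graph on the following distinct vertices.

- There are *terminals* $A=\{a_1,\dots,a_{k_0/2}\}$ and $B=\{b_1,\dots,b_{k_0/2}\}$. Each $\{a_j,b_j\}$ is a *light pair* with penalty $2/k_0$. The light penalties sum to 1.
- Each *level* $i=1,\dots,2L$ has a set $H_i$ of $(m-1)k_i$ vertices, and $k_i$ *heavy pairs* $\{s,t\}$ with penalty 3 each. Every heavy pair has a private set $X_{st}$ of $k_0$ further vertices, which belong to the same level.

The family $T$ consists of the light and heavy pairs. The number of vertices is $O(k_0^2)=L^{O(L)}$. We take $\eta=1/(2L|V|)$, so that the weights $w$ given by Lemma 1 satisfy

$$z(F)\le w(F)\le z(F)+1/L\qquad\text{for every forest }F.\tag{2}$$

The idea is as follows. Whenever the algorithm has raised the price of connecting the terminals by $1/L$, the adversary commits paths of almost twice that price and places heavy pairs at their ends. The algorithm must buy these paths, while the optimum connects the heavy pairs cheaply elsewhere. When the algorithm turns to an unused heavy pair, the adversary makes it pay for all the light pairs as well. An investment of $b$ thus leads to a cost of about $2b+1$, against an optimum of about $\min\{b,1\}$.

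The adversary works in stages and keeps $C$ a forest. A *cluster* is a component of $(V,C)$ that contains a terminal. Throughout stage $i$ the following hold.

- There are $k_{i-1}$ clusters. Each contains $k_0/k_{i-1}$ terminals, all from $A$ or all from $B$.
- Each cluster has one designated terminal, its *representative*.
- Vertices of levels below $i$ lie in clusters. Vertices of levels at least $i$ are isolated in $C$.

Let $U_i$ be the set of representatives in stage $i$, so that $U_1=A\cup B$. The adversary watches the quantities

$$\sigma_i=\frac1{|H_i|}\sum_{h\in H_i}\sum_{u\in U_i}z(uh),\qquad d(s,t)=\min_{x\in X_{st}}\bigl(z(sx)+z(xt)\bigr).$$

---

**Algorithm 1.** *Adversary*$(L)$

**for** $i=1,\dots,2L$ **do:** answer steps until one of the conditions below holds, possibly at once. Then execute the first case that applies.

**(a)** $\sigma_i\ge1/L$.

1. Split $U_i$ into blocks $U^1,\dots,U^{k_i}$ of size $m$, each contained in $A$ or in $B$.
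2. Split $H_i$ into parts $H^1,\dots,H^{k_i}$ of size $m-1$ so that
$$\tau_i:=\frac1{m-1}\sum_j\sum_{h\in H^j}\sum_{u\in U^j}z(uh)\ \ge\ \sigma_i .$$
3. For each $j$, let $S_{ij}$ and $P_{ij}$ be the star and the path that Lemma 2 gives for $(U^j,H^j)$ under $z$. Commit $P_{ij}$.
4. For each $j$, let $\{s,t\}$ be the $j$th heavy pair of level $i$. Commit an edge from $s$ to one end of $P_{ij}$, an edge from $t$ to the other end, and all edges from $s$ to $X_{st}$.
5. Choose the representative of each new cluster from its block, and go to the next stage.

**(b)** Some heavy pair $\{s,t\}$ of level at least $i$ has $d(s,t)\ge4/k_{i-1}$.

1. Give each cluster its own vertex $x\in X_{st}$, and commit the edge from its representative to $x$.
2. For each such $x$, commit one of $xs,xt$ with the larger value of $z$. Call it the *gate* of the cluster.
3. Commit $st$, commit an edge from $s$ to every vertex that is still isolated, and **exit**.

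**(c)** Some edge $e$ between two components of $C$ has $z(e)\ge3$.

1. Take a heavy pair $\{s,t\}$ of level $i$. Extend $C$ to a spanning tree whose $s$–$t$ path contains $e$, and **exit**.

**After stage $2L$:** extend $C$ to a spanning tree and **exit**.

---

After exiting, the adversary keeps answering steps but commits nothing more.

All of these operations are possible. In (a), a uniformly random split of $H_i$ puts each $h$ in each part with probability $1/k_i$, so the expectation of $\tau_i$ is $\sigma_i$. Case (a) merges $m$ clusters at a time into a tree and uses all vertices of level $i$, which preserves the stage invariants. In (c), write $e=uv$ with $u\ne t$ and $v\ne s$. Add $e$, add $su$ if $s\ne u$, and add $vt$ if $v\ne t$. No cycle arises, because $s$ and $t$ were isolated.

The vector $z$ changes continuously. During a stage it grows only while all three conditions fail, and after the exit it is constant by (1). Condition (c) and (1) give $z\le3$, so Lemma 1 applies. From now on $z$ and $C$ have their final values, and $w$ denotes the resulting weights.

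Let $b$ be the sum of $\tau_i$ over the stages in which (a) was executed. Each $S_{ij}$ and $P_{ij}$ lies inside the cluster created with it. By (1) and Lemma 2,

$$\sum_{i,j}z(S_{ij})\le b,\qquad\sum_{i,j}z(P_{ij})\ge2\Bigl(1-\frac1m\Bigr)b.\tag{3}$$

Put $\beta=\min\{b,1\}$ if case (b) was executed, and $\beta=1$ otherwise. We bound both the optimum and the cost of the algorithm in terms of $\beta$.

**Lemma 3.** $\mathrm{OPT}(w,p)\le\beta+10/L$.

*Proof.* The thresholds $4/k_{i-1}$ increase with $i$. By continuity, throughout stage $i$ every heavy pair of level at least $i$ has $d(s,t)\le4/k_{i-1}$.

Consider a heavy pair of level $j$. If (a) was executed in stage $j$, then $s$, $t$ and $X_{st}$ entered one cluster, and $d(s,t)$ stayed fixed afterwards by (1). Otherwise $z$ stopped changing in some stage $i\le j$. In both cases the final value of $d(s,t)$ is at most $4/k_{j-1}$. All heavy pairs can therefore be connected by edges of total $z$-weight at most

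$$\sum_{j=1}^{2L}k_j\cdot\frac4{k_{j-1}}=\frac{8L}m=\frac8L .$$

Take a spanning forest of these edges and pay the light penalties. By (2), the cost is at most $1+9/L$. This settles the case $\beta=1$.

Now suppose that (b) was executed in stage $i$. By induction on the stages, the stars chosen so far connect every terminal to the representative of its cluster. Condition (a) failed, so some $h\in H_i$ is joined to all of $U_i$ by a star of $z$-weight less than $1/L$. These stars and the edges for the heavy pairs connect every pair in $T$. By (2) and (3), a spanning forest of their union costs at most $b+1/L+8/L+1/L$. □

**Lemma 4.** *Every forest $F\subseteq C$ costs at least $(1-\frac1m)(1+2\beta)$.*

*Proof.* The claimed bound is less than 3, so we may assume that $F$ connects all heavy pairs. Then the adversary has exited, since during a stage some heavy pair is isolated in $C$. As $C$ is a tree, $F$ contains the path in $C$ between the vertices of each heavy pair. In particular, it contains all the paths $P_{ij}$, and these are edge-disjoint.

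If the adversary exited in (c), then $F$ contains an edge of weight at least 3. If it exited after stage $2L$, then $b\ge2$, and (3) gives $w(F)\ge4(1-\frac1m)$.

Suppose it exited in (b), during stage $i$. Every gate has weight at least $2/k_{i-1}$. Consider one of the $k_{i-1}/2$ clusters whose terminals lie in $A$. In $C$, its gate separates it from all of $B$. Hence $F$ either contains the gate, or pays for the $k_0/k_{i-1}$ light pairs that meet the cluster. Each option costs at least $2/k_{i-1}$.

Different clusters on this side have different gates and different light pairs, so these costs sum to at least 1. No gate lies on a path $P_{ij}$. By (3), the total cost is at least $1+2(1-\frac1m)b$. □

**Theorem 1.** *For every integer $L\ge20$ and every one-pass algorithm, there is a PCSF instance with $L^{O(L)}$ vertices on which the output costs at least $3-\frac{31}L$ times the optimum. Hence the best constant approximation ratio of a one-pass algorithm is exactly 3, both for PCSF and for PCGSF.*

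*Proof.* By Lemma 1, the output on $w$ is contained in $C$. Since $10/L\le1/2$, the function $(1+2\beta)/(\beta+10/L)$ is nonincreasing in $\beta$. Lemmas 3 and 4 show that the ratio is at least

$$\Bigl(1-\frac1{L^2}\Bigr)\frac{1+2\beta}{\beta+10/L}\ \ge\ \Bigl(1-\frac1{L^2}\Bigr)\frac3{1+10/L}\ \ge\ 3-\frac{31}L .$$

The algorithm of [7] gives the matching upper bound. □

The requirement that the output be tight can be dropped if the guarantee is to be proved from the prices. By weak duality, a dual solution of the natural LP that loads the edges by $q$ has value at most $\mathrm{OPT}(q,p)$. The same bound holds for the sum of the optima in any local ratio decomposition of $(q,p)$ into nonnegative instances.

**Corollary 1.** *For every integer $L\ge20$ and every one-pass algorithm, there is a PCSF instance $(G,T,w',p)$ on which the final prices $q$ satisfy $\mathrm{OPT}(w',p)\ge(3-\frac{31}L)\,\mathrm{OPT}(q,p)$.*

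*Proof.* Obtain $w'$ from $w$ by adding 3 to every non-tight edge. By Lemma 1, the run is unchanged. A forest now either costs at least 3 or lies in $C$, so the bound of Lemma 4 holds for $\mathrm{OPT}(w',p)$. Since $q\le w$, the bound of Lemma 3 holds for $\mathrm{OPT}(q,p)$. The calculation in Theorem 1 finishes the proof. □

## 3 The Prize Collecting Generalized Steiner Forest Problem

The ratio $3-\frac4n$ is stated in [7] with $n=|V|$. The proof there also gives it with $n$ equal to the number of active vertices. Indeed, Lemmas 1 and 2 of [7] count only active vertices, and their number does not grow during the recursion. We show that in this form the term $\frac4n$ is essentially optimal for the following class.

**Definition 4.** *An **oblivious local ratio algorithm** receives $G$ and $T$, and runs a pricing procedure on $E\cup T$ with hidden weights $(w,p)$. Every step $\delta$, viewed as an assignment of weights and penalties, must satisfy $\mathrm{OPT}(\delta)>0$. The algorithm is then shown $(w,p)$. It outputs any forest of tight edges that leaves only tight subsets unconnected.*

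Steps need not be admissible here. The two conditions say that every step contributes to the lower bound, and that the output is free in the residual instance.

Gutner's algorithm belongs to this class. Its steps have positive optimum by [7, Lemma 1]. When it merges several subsets, we simulate it by charging their original penalties one after another.

For $n\ge4$, let $a=\lfloor n/2\rfloor$ and $\gamma_n=n/\binom na$. Let $G$ be the complete bipartite graph with sides $U$ and $H$, where $|U|=n$ and $|H|=n-2$. Let $T$ consist of all $a$-subsets of $U$. A *double path* is a spanning forest made of two paths whose ends lie in $U$, and which contain $a$ and $n-a$ vertices of $U$, respectively.

**Lemma 5.** *For every $z:E\cup T\to\mathbb R_{\ge0}$, some double path has cost at least $(3-\frac4n-\gamma_n)\,\mathrm{OPT}(z)$ under $z$.*

*Proof.* Let $\sigma=z(E)/(n-2)$. Some star centered in $H$ connects $U$ at cost at most $\sigma$, and the empty forest costs $z(T)$. Thus $\mathrm{OPT}(z)\le\min\{\sigma,z(T)\}$.

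Apply independent uniformly random permutations of $U$ and $H$ to a fixed double path. The result has $2(n-2)$ edges, so it contains each edge with probability $2/n$. It connects two members of $T$ if $n$ is even, and $a+2\le n$ members if $n$ is odd. Each member is therefore connected with probability at most $\gamma_n$. The expected cost is at least

$$\Bigl(2-\frac4n\Bigr)\sigma+(1-\gamma_n)\,z(T).$$

Both coefficients are nonnegative, and the lemma follows. □

**Theorem 2.** *For $n\ge4$, every oblivious local ratio algorithm has approximation ratio at least $3-\frac4n-\gamma_n$ on PCGSF instances with $n$ active vertices, where $\gamma_n=O(n^{3/2}2^{-n})$.*

*Proof.* The algorithm must take a step, since it has no legal output while nothing is tight. Answer its first step $\delta$ by a complete free move, so that $z=\delta$ and $\mathrm{OPT}(z)>0$. Let $F$ be the double path from Lemma 5, and let $Q$ be the family of subsets it leaves unconnected. Commit $F\cup Q$.

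Every later step has positive optimum, so it is positive somewhere on $F\cup Q$. It is therefore answered by a short move. Hence $z$ never changes again, and Lemma 1 supplies an instance $(w,p)$.

On this instance the output is contained in $F$ and connects every subset outside $Q$. Since $a\ge2$, the two ends of each path of $F$ lie in a common subset outside $Q$. The output is thus $F$ itself, and it costs at least $(3-\frac4n-\gamma_n)\,\mathrm{OPT}(z)$.

On the other hand, $\mathrm{OPT}(w,p)\le\mathrm{OPT}(z)+2\eta(|E|+|T|)$. The vector $z$ does not depend on $\eta$, so we may let $\eta$ tend to zero. □

## 4 The Prize Collecting Steiner Tree Problem

For PCST we follow [7] and do not count the root $r$ as active. A *minimal solution* is a tree containing $r$ in which every leaf other than $r$ is active.

With $n-1$ active vertices, Algorithm 2 of [7] has ratio $2-\frac1{n-1}$. A small change improves this to $2-\frac2n$. That ratio is not new: Feofiloff et al. [4] obtained it for the unrooted problem on $n$ vertices. We include a short derivation to show that it is attained within our two classes.

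Suppose there are $\ell\ge1$ active vertices. In the *root-weighted instance*, the weight of an edge is the number of its ends that are active or equal to $r$. Each active vertex has penalty $(\ell+1)/\ell$.

**Lemma 6.** *In the root-weighted instance, every solution costs at least $\ell+1$, and every minimal solution costs at most $2\ell$.*

*Proof.* Suppose a solution connects $j$ active vertices to $r$. If $j=0$, its penalties sum to $\ell+1$. Otherwise each of these vertices and the root has an incident edge, so the cost is at least $(j+1)+(\ell-j)$.

In a minimal solution all other vertices have degree at least 2. The degrees of $r$ and of the $j$ active vertices therefore sum to at most $2j$, and this sum is the edge cost. The penalties add at most $2(\ell-j)$. □

**Theorem 3.** *For PCST with a root and $n-1\ge1$ active vertices, the best ratio of a one-pass algorithm is exactly $2-\frac2n$. The same holds for oblivious local ratio algorithms.*

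*Proof.* For the upper bound, run Algorithm 2 of [7] with root-weighted instances. If no vertex is active, return the root alone. Otherwise subtract the largest feasible multiple of the root-weighted instance, contract the edges of weight zero, and recurse. A contracted vertex receives the sum of the penalties of its members, unless it contains $r$. Finally, expand the returned tree and repeatedly delete inactive leaves other than $r$.

By induction, the result is a $(2-\frac2n)$-approximation for the residual instance. It is minimal, so by Lemma 6 its ratio for the subtracted instance is at most $2\ell/(\ell+1)\le2-\frac2n$. The two optima sum to at most the original optimum, which proves the guarantee.

On the edges, each step is a nonnegative combination of cuts. Each step also has positive optimum, and the output has zero residual cost. The algorithm therefore lies in both classes.

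For the lower bound, take the graph of Lemma 2 with $m=n$, where $U$ consists of the root and the active vertices. Against an oblivious local ratio algorithm, repeat the proof of Theorem 2, with $F$ the Hamiltonian path from Lemma 2 and $Q=\emptyset$. The output is $F$, whose $z$-weight is at least $2-\frac2n$ times that of the best star.

Against a one-pass algorithm, set all penalties to 2. Make free moves until $z(E)=1$, and then commit the path from Lemma 2. By (1), $z$ does not change again. If the algorithm stops earlier, nothing is tight. In either case the output pays a penalty or is the whole path, so it costs at least $2/n$. The best star costs at most $\frac1{n-1}+2\eta n$, and $\eta$ is arbitrarily small. □

## 5 Concluding Remarks

- Theorem 1 does not cover algorithms that read the weights in advance. These include LP rounding and the method of [6], which uses distances between terminals. It also does not cover dual ascent on directed cuts, which keeps two prices for each edge.
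- Our adversary simulates the algorithm, so the proofs need determinism. We do not know whether a randomized one-pass algorithm, or a stack algorithm, can beat 3.
- One run cannot beat 3, while polynomially many runs achieve 2 by [1]. It would be interesting to determine the best ratio achievable with a fixed number of runs.
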